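# Worst-case limits on combining conciseness and strength for mixed 0-1 quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Concise linearizations of mixed 0-1 quadratic programs can match the root bound of the reformulation-linearization technique (RLT). We show that, in the worst case, branch-and-bound on variables without cutting planes must repay the saving in size with exponential enumeration. For each fixed level $d$, we construct programs with $n$ binary variables and $R$ inequalities that the level-$d$ RLT, of size $O(Rn^d)$, solves at the root. Two lower bounds hold for reformulations chosen independently of the linear part of the objective. For a constant $c>0$, every linearization with continuous auxiliary variables and at most $cRn^d$ inequalities needs $2^{cn}$ nodes on one of these programs. Every linear or second-order cone reformulation of size at most $Rn^{d-\varepsilon}$, even with auxiliary binary variables, needs $2^{n^{1-\varepsilon}}$ nodes on one of them. For linearizations built from surrogates of RLT constraints, with continuous auxiliary variables, a similar bound holds even if they are tailored to the whole instance, while the RLT needs only polynomially many nodes.

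*Keywords:* 0-1 Quadratic program; Linearization; Extended formulation; Branch-and-bound

## 1. Introduction

A mixed 0-1 quadratic program is commonly solved by reformulating it with auxiliary variables and submitting the result to branch-and-bound. The effort depends on both the size of the reformulation and the number of nodes enumerated. The method of Glover [13] keeps the size small, adding $O(n)$ constraints to a program with $n$ binary variables. The reformulation-linearization technique (RLT) of Adams and Sherali [2,25,26] aims at few nodes. For a program with $R$ inequalities, its level-$d$ relaxation has order $Rn^d$ inequalities.

Adams, Forrester and Glover [1] showed that the two advantages can be combined at the root of the tree. From an optimal dual solution of the level-1 RLT, they form $O(n)$ surrogate constraints that give a valid linearization with the same bound. The principle of solving a strong relaxation once and then branching on a small model was pursued in [12], and it also underlies the convex quadratic reformulations of [4]. It is observed in [1] that the small model can lose strength once variables are fixed. In their experiments, the cheaper nodes more than compensated for this loss. The question remains whether a suitably designed small model can always stand in for the RLT at a moderate cost in nodes.

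We answer this question negatively for branch-and-bound on variables without cutting planes, and we locate the size at which the failure occurs. Fix positive integers $d$ and $h$, and $0<\varepsilon<1$. We construct programs with $R=\Theta(n^{1+1/h})$ totally unimodular constraints and a quadratic part consisting of $n/2$ disjoint products. For a given $n$, the programs differ only in the linear part of the objective, and the level-$d$ RLT solves all of them at the root (Theorem 1). Consider a reformulation that depends arbitrarily on the constraints and the quadratic part, but not on the linear part.

- If it is linear, has only continuous auxiliary variables, and has at most $cRn^d$ inequalities, then some program requires $2^{cn}$ nodes (Theorem 2). Here $c>0$ depends only on $d$ and $h$. Both the size and the exponent are optimal up to constant factors.
- If it has size at most $Rn^{d-\varepsilon}$, then some program requires $2^{n^{1-\varepsilon}}$ nodes, even when auxiliary binary variables and second-order cone constraints are allowed. With fewer nodes, a constant fraction of the gap left by the trivial bound stays open (Theorem 3).

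The multipliers of [1] do depend on the linear part, so we treat surrogate linearizations separately. We give single instances, with $\bar n$ variables and constraints in total, that the level-$d$ RLT solves in polynomially many nodes. Every linearization with continuous auxiliary variables and at most $\bar n^{d+1-\varepsilon}$ surrogates of the RLT constraints needs $2^{\bar n^{1-\varepsilon}}$ nodes on them (Theorem 4). Some restriction of this kind is unavoidable, because an unrestricted model could contain the inequality stating that the objective is at least its optimal value.

Earlier exponential bounds on tree size, such as [9,10,17], concern specific formulations. Bounds valid for all formulations come from the theory of extended formulations and concern the root relaxation. Chan et al. [6] and Kothari et al. [18] show that the Sherali–Adams hierarchy is optimal for constraint satisfaction up to a constant factor in the exponent of its size. Pelleriti and Pokutta obtain exponential bounds for several problems [24] and a near-cubic bound for spanning trees [23]. Other senses in which lift-and-project constructions are optimal appear in [3,7], and the number of integer variables in a formulation is bounded in [5,15].

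Such results pass to tree size through the fact that a tree with $T$ leaves over a formulation of size $s$ yields an extended formulation of size $O(sT)$; see [8]. That argument needs one tree for all objectives, and it gives only polynomial bounds on $T$ when a fixed RLT level is exact. Our trees may depend on the objective.

Our analysis plants many copies of a small function at random positions, and shows that few constraints cannot anticipate these positions, even at the leaves of a large tree. Planting a single copy, and approximating slacks by functions of few coordinates, are ideas of [6]; hypercontractivity is used for a related purpose in [23]. We add a sparse host graph that yields the exact order $Rn^d$, and arguments that carry the bound through branching.

## 2. Mathematical background

We consider programs of the form

$$
\text{QP}:\quad \text{minimize}\ \ l(x,y)+Q(x,y)\quad\text{subject to}\quad (x,y)\in X\equiv\{(x,y)\in S: x\text{ binary}\}.
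$$

Here $x$ has $n$ components and $y$ is continuous. The polytope $S$ is given by $R$ inequalities that include $0\le x\le 1$. The function $l$ is linear, and $Q$ is a sum of products of a variable $x_j$ with a linear function.

### 2.1. The RLT

A *level-$d$ product* is the slack of an inequality of $S$ multiplied by at most $d$ factors of the form $x_j$ or $1-x_j$. The level-$d$ RLT requires all such products to be nonnegative, substitutes $x_j^2=x_j$, and replaces each remaining nonlinear monomial, in the constraints and in the objective, by a new variable. For fixed $d\ge1$ it has $O(Rn^d)$ inequalities.

### 2.2. Reformulations and enumeration trees

A *reformulation* consists of a convex set $P$ in variables $w=(x,y,z)$, a designation of some components of $z$ as binary, and an affine function $\tilde Q(w)$. We require only that each $(x,y)\in X$ has a *lift*. This is a point $(x,y,z)\in P$ whose designated components are binary and at which $\tilde Q=Q(x,y)$. One lift is fixed for each point of $X$. The reformulated objective is $l+\tilde Q$.

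The set $P$ is described by any number of linear equations and by $s$ *elementary constraints*. Each of these requires a triple of affine functions of $w$ to lie in a convex subset of $\mathbb R^3$. We call $s$ the *size*. The bounds on the binary variables are counted among the constraints, so there are at most $s$ binary variables.

A linear inequality is elementary. A convex quadratic inequality of rank $r$, or a second-order cone constraint of dimension $r$, can be written with $O(r)$ elementary constraints. A *linearization* is a reformulation whose constraints are linear and whose auxiliary variables $z$ are all continuous.

An *enumeration tree* branches at each internal node on one binary variable, original or auxiliary. The bound at a node is the infimum of the objective over the points of $P$ that satisfy the fixings at that node, and is $+\infty$ if there are none. The tree *certifies* a value if every leaf has a bound at least that value. A branch-and-bound run without cutting planes that stops with absolute gap $\Delta$ produces a tree certifying the optimal value minus $\Delta$. This holds whatever its branching rule, node order or incumbent.

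### 2.3. Standard tools

We use Farkas' lemma and the following results.

**(T1)** *Bonami's inequalities* [20, Chapter 9]. Write a function on a binary cube as $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(\xi)=(-1)^{\sum_{v\in A}\xi_v}$. For $0\le\tau\le1$ and uniform $\xi$,
$$\sum_A\tau^{|A|}\hat f(A)^2\le\big(\mathbb E|f(\xi)|^{1+\tau}\big)^{2/(1+\tau)}.$$
If $Y$ is a polynomial of degree at most $j$ in independent uniform signs, and $p$ is a positive integer, then $\mathbb EY^{2p}\le(2p-1)^{jp}(\mathbb EY^2)^p$.

**(T2)** *Bounded differences* [19]. Suppose a function of $t$ independent variables changes by at most $b$ when one variable is changed. Then it deviates from its mean by $\lambda$ or more in a given direction with probability at most $\exp(-2\lambda^2/(tb^2))$.

**(T3)** *The Sauer–Shelah lemma, in Pajor's form* [22]. A set $\Omega$ of binary vectors *shatters* a set of coordinates if every pattern on these coordinates occurs in $\Omega$. Every $\Omega$ shatters at least $|\Omega|$ sets.

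**(T4)** *The sunflower lemma* [11]. Among more than $k!\,m^k$ sets of size $k$, there are $m+1$ whose pairwise intersections all coincide. The common intersection is the *kernel*, and the remaining parts of the sets are the *petals*.

**(T5)** *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors in which the coordinates of every vector are bounded in absolute value by its norm.

## 3. A family of programs solved by the RLT

Fix positive integers $d$ and $h$, and let $k=d+2$. Constants, including those in asymptotic notation, may depend on $d$, $h$ and, where it occurs, $\varepsilon$. We first construct a pattern of constant size, and then programs that can contain it in many positions.

### 3.1. The pattern

Take $k$ vertices $0,\dots,d+1$, called *hubs*. For each $i<j$, join hub $i$ to hub $j$ by a directed path of $L$ arcs. The paths have disjoint interiors, and $L\ge4h$ is a constant chosen in Lemma 1. Call this graph $H_0$. For a binary vector $\zeta$ on its vertices, let

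$$
F_0(\zeta)=1-\sum_{i=0}^{d+1}\zeta_i+\sum_{(u,v):\,v\text{ not a hub}}\zeta_u(1-\zeta_v)+\sum_{(u,v):\,v\text{ a hub}}\zeta_u\zeta_v, \tag{1}
$$

where the last two sums run over arcs. This is a subdivided form of a clique inequality of Padberg [21]. If $a$ hubs have value 1, each path between two of them contributes at least 1. Hence $F_0\ge1-a+\binom a2\ge0$.

The *pattern* $H$ is the disjoint union of $4(d+1)$ copies of $H_0$. Let $U$ be its vertex set, let $g=|U|$, and let $F$ be the sum of the functions (1) over the copies. For $i=0,\dots,d+1$, let $\zeta^i\in\{0,1\}^U$ have value 1, in each copy, exactly at hub $i$ and at the interior vertices of the paths leaving that hub. Then

$$
F(\zeta^i)=0\ \text{ for all } i,\qquad\text{and each vertex has value 1 in exactly one }\zeta^i. \tag{2}
$$

Color the arcs along each path cyclically with $1,\dots,h$. A *block* of a given color is a connected component of the undirected graph obtained by deleting the arcs of that color. Blocks of different colors are counted as different. Any $h$ consecutive arcs of a path use every color, so a block is a tree with at most $kh$ vertices and diameter at most $2h-2$.

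The *rank* of $A\subseteq U$ is the number of blocks that meet $A$. One vertex has rank $h$, and two distinct vertices have rank at least $h+1$. To see the latter, suppose they shared a block of every color. For each color they would be joined by a path of length at most $2h-2$ that avoids this color. All cycles have length at least $3L$, so these paths would coincide and could contain no arc.

Call $A$ *light* if its rank is at most $(d+1)h$, and *heavy* otherwise. Every set of at most $d+1$ vertices is light.

A *signed distribution* on a finite set is a real weight function with total weight 1. We write $\mu(f)=\sum_\xi\mu(\xi)f(\xi)$, and define marginals by summation as usual.

**Lemma 1.** *For a sufficiently large constant $L$, there is a signed distribution $D$ on $\{0,1\}^U$ such that $D(F)\le-2$ and the marginal of $D$ on every light set is strictly positive.*

**Proof.** Consider first one copy $H_0$. Choose a *cut arc* on each path, uniformly and independently. Deleting the cut arcs leaves $k$ regions, one for each hub. Given $\beta\in\{0,1\}^k$, assign $\beta_i$ to hub $i$. Assign to an interior vertex of the path from $i$ to $j$ the value $\beta_i$ if it lies in the region of $i$, and $1-\beta_j$ otherwise. Among the arcs, only cut arcs contribute to (1), and
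$$F_0=1-\sum_i\beta_i+\sum_{i<j}\beta_i\beta_j.$$

Give weight $1/(d+1)$ to each unit vector $\beta$ and weight $-1/(d+1)$ to $\beta=0$. Averaging over the cut arcs gives a signed distribution $\nu$ with $\nu(F_0)=-1/(d+1)$. Suppose that, for given cut arcs, a set $A$ misses the region of hub $i$. Then $\beta=0$ and the $i$th unit vector produce the same pattern on $A$, so the marginal on $A$ for these cut arcs is nonnegative.

Let $A$ be light, and let $H_A$ be the union of the blocks that meet $A$. It has at most $a_0=(d+1)kh^2$ vertices and at most $a_0$ arcs. Each component of $H_A$ accounts for at least $h$ of these blocks, and for at least $h+1$ if it contains two vertices of $A$. Therefore either $|A|\le d+1$, or $H_A$ has at most $d$ components.

It follows that $A$ can meet all $d+2$ regions only if $H_A$ contains two cut arcs. This has probability at most $(a_0/L)^2$. Every entry of the marginal of $\nu$ on $A$ is thus at least $-(a_0/L)^2$.

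Let $\delta=2^{a_0+1}(a_0/L)^2$, and let $D_0$ be $(1-\delta)\nu$ plus $\delta$ times the uniform distribution. Its light marginals are strictly positive. Since $F_0\le k^2L$, for large $L$ we have
$$D_0(F_0)\le-\frac{1-\delta}{d+1}+\delta k^2L\le-\frac1{2(d+1)}.$$
Let $D$ be the product of the distributions $D_0$ over the $4(d+1)$ copies. Then $D(F)\le-2$. A light set meets each copy in a light set, so its marginal is strictly positive. □

We write $B=\sum_\zeta|D(\zeta)|\ge1$ and $F_{\max}=\max F$.

**Example 3.1.** For $d=1$, the underlying graph of $H_0$ is a cycle through three hubs. The weights $\frac12,\frac12,\frac12,-\frac12$ give each $\beta_i$ the value $\frac12$ and each product $\beta_i\beta_j$ the value 0. This is the familiar fractional point that violates a triangle inequality. Lemma 1 spreads the violation along the cycle so that no light set detects it.

### 3.2. The programs

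Let $\Sigma$ be an alphabet of $q$ symbols. All asymptotic statements refer to $q\to\infty$. Put
$$N=q^h,\qquad M=q^{(d+1)h+1}.$$
The *host graph* has vertex set $V=U\times\Sigma^h$. Vertices $(u,\mathbf p)$ and $(v,\mathbf p')$ are adjacent if $u$ and $v$ are joined by an arc, say of color $i$, and $\mathbf p$ and $\mathbf p'$ agree outside coordinate $i$.

An *embedding* $\phi:U\to V$ is obtained by assigning a symbol to each block. It maps $u$ to $(u,\mathbf p)$, where $p_i$ is the symbol of the block of color $i$ that contains $u$. Embeddings preserve adjacency. For a uniformly random embedding, the restriction to a set of rank $r$ is uniform over $q^r$ possibilities. Union bounds give, for every $J\subseteq V$,

$$
\Pr[\phi(U)\cap J\ne\emptyset]\le\frac{|J|}N,\qquad \Pr[\phi^{-1}(J)\text{ is heavy}]\le\frac{(1+|J|)^g}{M}. \tag{3}
$$

Introduce a binary variable $x_a$ for each $a\in V\times\{0,1\}$. Introduce a continuous variable $y_{ab}$ for each ordered pair $a,b$ whose host vertices are adjacent. Define

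$$
S=\{(x,y):\ y_{ab}\ge x_a-x_b\ \ \forall(a,b),\ \ 0\le x\le1,\ \ 0\le y\le1\},\qquad Q=\sum_{v\in V}x_{(v,0)}x_{(v,1)}. \tag{4}
$$

The constraint matrix is totally unimodular. We have $n=2gN$ and $R=\Theta(qN)=\Theta(n^{1+1/h})$, so that $M=\Theta(Rn^d)$.

A *placement* $\gamma=(\phi,\omega)$ is an embedding together with a vector $\omega\in\{0,1\}^U$. Its *image* is $\phi(U)$. Write $\gamma(u)=(\phi(u),\omega_u)$ and $\bar\gamma(u)=(\phi(u),1-\omega_u)$. Let $l_\gamma$ be the sum, over the copies of $H_0$, of

$$
x_{\bar\gamma(d+1)}-\sum_{i=0}^dx_{\gamma(i)}+\sum_{(u,v):\,v\text{ not a hub}}y_{\gamma(u)\gamma(v)}+\sum_{(u,v):\,v\text{ a hub}}y_{\gamma(u)\bar\gamma(v)}. \tag{5}
$$

A *packing* $\Gamma$ is a list of placements with pairwise disjoint images. Problem QP($\Gamma$) is the instance of QP with data (4) and $l=\sum_{\gamma\in\Gamma}l_\gamma$. All its coefficients are $0$ or $\pm1$.

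Each $\xi\in\{0,1\}^V$ defines a point of $X$ by

$$
x_{(v,0)}=\xi_v,\qquad x_{(v,1)}=1-\xi_v,\qquad y_{ab}=x_a(1-x_b). \tag{6}
$$

Define $\xi^\gamma\in\{0,1\}^U$ by $\xi^\gamma_u=\xi_{\phi(u)}+\omega_u \pmod 2$, and put
$$F_\gamma(\xi)=F(\xi^\gamma),\qquad D_\gamma(\xi)=2^gD(\xi^\gamma).$$
At the point (6) we have $Q=0$ and $l_\gamma=F_\gamma(\xi)$.

**Theorem 1.** *For every packing $\Gamma$, Problem* QP($\Gamma$) *and its level-$d$ RLT relaxation both have optimal value 0.*

**Proof.** By (2) and the disjointness of the images, some point (6) has value 0. It suffices to write the objective, modulo $x_a^2=x_a$, as a nonnegative combination of level-$d$ products.

Fix a placement $\gamma$ and a copy of $H_0$. Let $G$ be the expression (5) plus $\sum_{i=1}^dx_{\gamma(i)}x_{\bar\gamma(i)}$. The objective is the sum of these functions $G$ and the remaining terms of $Q$, and the latter are level-1 products.

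We first show that $G\ge0$ on $X$. Call hub 0 active if $x_{\gamma(0)}=1$, and hub $d+1$ active if $x_{\bar\gamma(d+1)}=0$. Call any other hub $i$ active if both $x_{\gamma(i)}=1$ and $x_{\bar\gamma(i)}=0$. With $a$ active hubs, $G$ equals $1-a$ plus the $y$-terms of (5). For active $i<j$, the $y$-terms along the path from $i$ to $j$ sum to at least $x_{\gamma(i)}-x_{\bar\gamma(j)}=1$. Hence $G\ge1-a+\binom a2\ge0$.

Now fix $(x_{\gamma(1)},\dots,x_{\gamma(d)})=\beta\in\{0,1\}^d$. This turns $G$ into an affine function $G_\beta$ and defines a nonempty face of $S$. The face is integral, so $G_\beta\ge0$ on it. By Farkas' lemma, $G_\beta$ is a nonnegative combination of slacks of $S$ plus a linear combination of the functions $x_{\gamma(i)}-\beta_i$. A nonnegative constant term is absorbed using $1=x_a+(1-x_a)$.

Multiply this identity by the product of $d$ factors that indicates $\beta$. The terms $x_{\gamma(i)}-\beta_i$ vanish, and summing over $\beta$ gives the required expression for $G$. □

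## 4. Trading size against enumeration

In this section a reformulation of the data (4) is fixed first. The packing is chosen afterwards, and the tree may depend on both. Let $w(\xi)$ be the lift of the point (6). We say that $\xi$ *reaches* a node if $w(\xi)$ satisfies the fixings at that node.

### 4.1. Continuous auxiliary variables

For a linearization, the slack of each inequality at $w(\xi)$ is a nonnegative function of $\xi$. Suppose that a node for QP($\Gamma$) has bound at least $-1$. By Farkas' lemma, on the set of points $\xi$ reaching that node,

$$
1+\sum_{\gamma\in\Gamma}F_\gamma\quad\text{is a nonnegative combination of the slacks and the constant 1.} \tag{7}
$$

The following lemma shows that few functions can serve only few placements in this way. The decomposition in its proof is of the type used in [14,18].

**Lemma 2.** *There is a constant $C$ with the following property. Let $\Lambda$ be a subcube of $\{0,1\}^V$ with $m$ fixed coordinates, and let $f_1,\dots,f_s$ be nonnegative functions on $\Lambda$. For a uniformly random placement $\gamma$, the probability that $1+F_\gamma$ is a nonnegative combination of the $f_r$ on $\Lambda$ is at most $m/N+Cs/M$.*

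**Proof.** Discard zero functions and scale the others to have maximum 1. Let $\langle\cdot\rangle$ denote the average over $\Lambda$. By (3), the image of $\gamma$ contains a fixed coordinate with probability at most $m/N$. Call $\gamma$ *free* otherwise.

For free $\gamma$, Lemma 1 gives $\langle D_\gamma(1+F_\gamma)\rangle\le-1$. In a representation of $1+F_\gamma$, every multiplier is at most $1+F_{\max}$. A representation therefore forces
$$\sum_r\max\{0,-\langle D_\gamma f_r\rangle\}\ge\frac1{1+F_{\max}}.$$
By Markov's inequality, it suffices to prove for each $f:\Lambda\to[0,1]$ that

$$
\mathbb E_\gamma\big[\mathbf 1_{\gamma\text{ free}}\max\{0,-\langle D_\gamma f\rangle\}\big]=O(1/M). \tag{8}
$$

Fix a small constant $\eta>0$, and split $f$ into pieces as follows. While the remainder $f'$ is nonzero, choose a largest set $J$ of unfixed coordinates for which some pattern $\beta$ satisfies
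$$\langle f'\,\mathbf 1_{\xi_J=\beta}\rangle\ge\Big(\frac{1+\eta}2\Big)^{|J|}\langle f'\rangle.$$
The empty set always qualifies. Remove the piece $f'\mathbf 1_{\xi_J=\beta}$ from $f'$. The support shrinks at each step, so the process ends. Since $f'\le1$, the inequality implies $\langle f'\rangle\le(1+\eta)^{-|J|}$. All pieces with $|J|=j$ are parts of the remainder present when the first of them is removed, so their averages sum to at most $(1+\eta)^{-j}$.

Consider the probability distribution proportional to one piece. The coordinates in $J$ are constant. By the choice of $J$, any $b$ further unfixed coordinates take each pattern with probability at most $((1+\eta)/2)^b$. For free $\gamma=(\phi,\omega)$, the distribution on $\phi(U)\setminus J$ is thus within $\ell_1$-distance $2((1+\eta)^g-1)$ of uniform.

If that distribution were uniform, the mean of $D_\gamma$ would be $2^{|A|}$ times an entry of the marginal of $D$ on $A=\phi^{-1}(J)$. By Lemma 1, we can therefore choose $\eta$ so that the true mean is nonnegative whenever $A$ is light. In every case the mean is at least $-2^gB$. By (3), the left side of (8) is at most
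$$\frac{2^gB}{M}\sum_{j\ge0}(1+j)^g(1+\eta)^{-j}=O(1/M).\qquad\square$$

Lemma 2 cannot be applied directly to a leaf, because the leaf depends on the placements and (7) involves all of them. Shattering removes both difficulties.

**Theorem 2.** *There is a constant $c>0$, depending only on $d$ and $h$, such that the following holds for all large $q$. For every linearization of the data* (4) *with at most $cRn^d$ inequalities, there is a packing $\Gamma$ such that every enumeration tree certifying $-1$ for* QP($\Gamma$) *has more than $2^{cn}$ leaves.*

**Proof.** Let $s$ be the number of inequalities. Put
$$t=\lfloor2^{-12}N/g\rfloor,\qquad T=2^{cn},\qquad m=\lceil gk\ln(4T)\rceil.$$
Call a subcube *short* if it fixes at most $m$ coordinates. There are at most $(2e|V|/m)^m$ short subcubes. Choose $c$ so small that, for large $q$, this number is at most $2^{t/20}$, and also $m\le gt$ and $C(s+1)/M\le2^{-11}$.

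Draw placements $\gamma_1,\dots,\gamma_t$ and indices $\iota_1,\dots,\iota_t\in\{0,\dots,d+1\}$ uniformly and independently. For a short subcube $\Lambda$ and $I\subseteq\{1,\dots,t\}$, let
$$\Lambda_I=\{\xi\in\Lambda:\ \xi^{\gamma_j}=\zeta^{\iota_j}\ \text{ for all } j\notin I\}.$$
Let $\mathcal E$ be the event that, for some short $\Lambda$ and some $I$ with $|I|\ge t/3$, the set $\Lambda_I$ is nonempty and every $1+F_{\gamma_i}$ with $i\in I$ is a nonnegative combination of the slacks and the constant 1 on $\Lambda_I$.

For fixed $\Lambda$ and $I$, the set $\Lambda_I$ is independent of the placements indexed by $I$. If nonempty, it is a subcube fixing at most $2gt$ coordinates. Given $\Lambda_I$, Lemma 2 shows that each of these placements has the stated property with probability at most $2^{-10}$, independently of the others. Hence
$$\Pr[\mathcal E]\le2^{t/20}\,2^t\,2^{-10t/3}\le2^{-2t}.$$
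By (3), the placements form a packing with probability at least $(1-gt/N)^t\ge2^{-t}$. Consequently

$$
\Pr[\mathcal E\mid\gamma_1,\dots,\gamma_t\text{ form a packing}]\le2^{-t}. \tag{9}
$$

Suppose now that every packing has a tree with at most $T$ leaves that certifies $-1$, and fix one such tree for each. Condition on a packing $\gamma_1,\dots,\gamma_t$. Let $\xi$ satisfy $\xi^{\gamma_j}=\zeta^{\iota_j}$ for all $j$, and let it be uniform on the other coordinates. Its coordinates fall into independent groups of size at most $g$. By (2), each coordinate takes any given value with probability at most $1-1/k$. A subcube that is not short thus contains $\xi$ with probability at most $(1-1/k)^{m/g}\le1/(4T)$.

For $\alpha\subseteq\{1,\dots,t\}$, consider the tree for the packing $(\gamma_j)_{j\in\alpha}$. The points reaching the same leaf as $\xi$ form a subcube $\Lambda^\alpha$, which is short with probability at least $3/4$. With probability at least $1/2$, therefore, at least half of the $2^t$ subcubes $\Lambda^\alpha$ are short.

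In that case one short subcube $\Lambda$ equals $\Lambda^\alpha$ for at least $2^{0.95t-1}$ sets $\alpha$. At most $2^{0.92t}$ subsets of $\{1,\dots,t\}$ have size below $t/3$. By (T3), these sets $\alpha$ shatter some $I$ with $|I|\ge t/3$.

For each $i\in I$, choose one of these sets with $\alpha\cap I=\{i\}$, and apply (7) on $\Lambda$. The subcube $\Lambda_I$ contains $\xi$, and all terms $F_{\gamma_j}$ with $j\in\alpha\setminus\{i\}$ vanish on it by (2). So $\mathcal E$ occurs. Its conditional probability is thus at least $1/2$, contradicting (9). □

### 4.2. Binary auxiliary variables and convex constraints

When auxiliary variables may be binary, the points reaching a leaf need not form a subcube. We will locate a large set of points that reach one leaf, and construct from it a point of $P$ that violates almost all planted inequalities at once.

Throughout, fix $0<\varepsilon<1$ and put
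$$t=\lfloor n^{1-\varepsilon/2}\rfloor,\qquad\kappa=d+3.$$
For $Z\subseteq V$, let $\pi(Z)$ be the probability that a uniformly random embedding has its image in $Z$. For a function $f$ on a cube $\{0,1\}^{Z'}$, let $\langle f\rangle$ be its average, and let $f_J$ be the function obtained by averaging over the coordinates outside $J$. Define the norm
$$\|f\|=\langle|f|\rangle+n^{-\kappa}\max|f|.$$

**Lemma 3.** *Fix $\theta>0$ and let $q$ be large. Let $Z'\subseteq Z\subseteq V$ with $\pi(Z)\ge2^{-g-1}$, and let $f$ be a function on $\{0,1\}^{Z'}$ with $\|f\|\le1$. There is a set $J(f)\subseteq Z'$ of size at most $n^{\varepsilon/(2g)}$, depending only on $f$, with the following property.*

*Let $\gamma_1,\dots,\gamma_t$ be independent and uniform among the placements with image in $Z$. Let $I\subseteq\{1,\dots,t\}$ be determined by their embeddings alone, in such a way that the images indexed by $I$ are disjoint subsets of $Z'$. Put $\Phi=\prod_{i\in I}D_{\gamma_i}$. Then, for every fixed $J$ with $J(f)\subseteq J\subseteq Z'$,*
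$$\Pr\big[\,|\langle\Phi\,(f-f_J)\rangle|>\theta\,\big]\le n^{-\kappa}.$$

**Proof.** With $\tau=1/\ln n$ we have $\langle|f|^{1+\tau}\rangle\le n^{\kappa\tau}=e^\kappa$. By (T1),

$$
\sum_A(\ln n)^{-|A|}\hat f(A)^2\le e^{2\kappa}. \tag{10}
$$

Put $\rho=n^{-\varepsilon/(3g)}$ and $p=\lceil4g(\kappa+1)/\varepsilon\rceil$, so that $\rho^p\le n^{-4(\kappa+1)/3}$. By (10), the squared coefficients with $|A|\le p$ sum to at most $E_0=e^{2\kappa}(\ln n)^p$. Let $J(f)$ be the union of the sets $A$ with $|A|\le p$ and $\hat f(A)^2>\rho$. Its size is at most $pE_0/\rho\le n^{\varepsilon/(2g)}$.

Let $W$ be the union of all $t$ images. Any $A\subseteq V$ has at least $|A|/g$ vertices with the same first component in $U$, and no image contains two of these. A given image contains a given vertex with probability at most $2^{g+1}/N$. Hence

$$
\Pr[A\subseteq W]\le(2^{g+1}t/N)^{|A|/g}\le\rho^{|A|}. \tag{11}
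$$

Condition on the embeddings. The vectors $\omega$ of the placements indexed by $I$ give independent uniform signs $\sigma_v$ on the vertices of their images. From the definition of $D_\gamma$,
$$\langle\Phi\chi_A\rangle=a_A\prod_{v\in A}\sigma_v.$$
Here $a_A$ depends only on the embeddings, vanishes unless $A$ lies in those images, and satisfies $|a_A|\le B^{|A|}$. Write
$$\langle\Phi(f-f_J)\rangle=\sum_{A\not\subseteq J}\hat f(A)\langle\Phi\chi_A\rangle=Y_1+Y_2,$$
where $Y_1$ collects the terms with $|A|\le p$. Orthogonality of the sign products, (10) and (11) give
$$\mathbb EY_2^2\le\sum_{|A|>p}\hat f(A)^2(B^2\rho)^{|A|}\le e^{2\kappa}(B^2\rho\ln n)^p\le n^{-\kappa-1}.$$

For $Y_1$, let $\Psi$ be the sum of $\hat f(A)^2$ over the sets $A\subseteq W$ with $|A|\le p$ and $A\not\subseteq J$. By (T1), applied conditionally on the embeddings, $\mathbb EY_1^{2p}=O(\mathbb E\Psi^p)$. By (11),
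$$\mathbb E\Psi^p\le\sum_{A_1,\dots,A_p}\rho^{|A_1\cup\dots\cup A_p|}\prod_i\hat f(A_i)^2,$$
where each $A_i$ has size at most $p$ and is not contained in $J$.

Fix $A_1,\dots,A_{i-1}$ and sum over $A_i$. The sets that add a new vertex contribute a factor of at most $\rho E_0$ in total. There are at most $2^{p^2}$ other sets, and each has $\hat f(A_i)^2\le\rho$. Thus $\mathbb E\Psi^p\le\rho^p(E_0+2^{p^2})^p$, and $\mathbb EY_1^{2p}\le n^{-\kappa-1}$ for large $q$. Markov's inequality, applied to $Y_1^{2p}$ and $Y_2^2$, completes the proof. □

**Lemma 4.** *Fix a reformulation of* (4) *of size $s\le Rn^{d-\varepsilon}$, and a set $\Omega\subseteq\{0,1\}^V$ with $|\Omega|\ge2^{|V|-t}$. For large $q$, and for all but a fraction $e^{-c_1t}$ of the packings $\Gamma$ with $t$ placements, some affine combination of the points $w(\xi)$, $\xi\in\Omega$, lies in $P$ and has objective value below $-t/2$ for* QP($\Gamma$). *The constant $c_1>0$ does not depend on $\Omega$ or on the reformulation.*

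**Proof.** With each elementary constraint, associate the space of functions of $\xi$ spanned by 1 and by its three affine functions evaluated at $w(\xi)$. With each edge of the host graph, associate the space of functions of its two coordinates. This gives spaces $\mathcal F_1,\dots,\mathcal F_{s'}$ of dimension at most 4, where $s'=O(Mn^{-\varepsilon})=o(n^\kappa)$.

Let $\mathcal K$ be the set of signed distributions $\mu$ on $\Omega$ such that $\mu(f)\ge0$ whenever $f$ belongs to some $\mathcal F_r$ and is nonnegative on $\Omega$. For $\mu\in\mathcal K$, the point $\sum_\xi\mu(\xi)w(\xi)$ lies in $P$. It clearly satisfies the equations. By separation, the triple of each elementary constraint at this point lies in the convex hull of its values on $\Omega$. The objective value of the point is $\sum_{\gamma\in\Gamma}\mu(F_\gamma)$.

The edge spaces ensure that $|\mu(F_\gamma)|\le B'$ for all $\mu\in\mathcal K$ and all $\gamma$, with a constant $B'$. For an arbitrary list of placements, define
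$$v(\gamma_1,\dots,\gamma_t)=\inf_{\mu\in\mathcal K}\sum_i\mu(F_{\gamma_i}).$$
Replacing one placement changes $v$ by at most $2B'$. We must show that $v<-t/2$ for almost all packings.

*Step 1: finding a full cube.* Call $Z\subseteq V$ *regular* if $|\pi(Z)-2^{-g}|\le n^{-\varepsilon/5}$ and $Z$ has a subset $Z'$, shattered by $\Omega$, with $|Z\setminus Z'|\le n^{1-\varepsilon/5}$. Let $Z_0$ be a uniformly random subset of $V$. We claim that

$$
\Pr[Z_0\cup W\text{ is regular}]\ge\tfrac12\qquad\text{for every fixed }W\text{ with }|W|\le gt. \tag{12}
$$

The quantity $\pi(Z_0)$ has mean $2^{-g}$ and changes by at most $1/N$ with each vertex. Adding $W$ changes it by $O(n^{-\varepsilon/2})$. By (T2), the first condition holds with probability $1-o(1)$.

By (T3), the Hamming distance from $Z_0$ to the family of shattered sets is zero with probability at least $2^{-t}$. By (T2), its mean is then at most $\sqrt{t|V|}\le n^{1-\varepsilon/4}$. Subsets of shattered sets are shattered, so Markov's inequality gives the second condition with probability $1-o(1)$. This proves (12).

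*Step 2: placements inside a regular set.* Fix a regular $Z$ and its subset $Z'$. Choose one extension in $\Omega$ for each point of $\{0,1\}^{Z'}$, and thereby regard all functions as functions on this cube. For each $r$, choose a basis of $\mathcal F_r$ as in (T5) for the norm $\|\cdot\|$. Let $J_r$ be the union of the sets $J(f)$ over this basis.

Choose also at most four points $\xi_{rj}$ such that
$$\max|f|\le\sum_j|f(\xi_{rj})|\qquad\text{for all }f\in\mathcal F_r.$$
By Cramer's rule, points that maximize the absolute determinant of the values of a basis have this property.

Draw $\gamma_1,\dots,\gamma_t$ as in Lemma 3, with embeddings $\phi_i$. Let $I$ consist of those $i$ for which the image of $\phi_i$ lies in $Z'$, is disjoint from all other images, and $\phi_i^{-1}(J_r)$ is light for every $r$. By (3),
$$\Pr[i\notin I]\le2^{g+1}\left(\frac{n^{1-\varepsilon/5}+gt}{N}+\frac{s'(1+4n^{\varepsilon/(2g)})^g}{M}\right)=o(1).$$

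Apply Lemma 3, with $\theta=1/(5+5F_{\max})$, to all basis functions. With probability $1-o(1)$,
$$|\langle\Phi(f-f_{J_r})\rangle|\le4\theta\|f\|\qquad\text{for all } r \text{ and all } f\in\mathcal F_r.$$
The function $\Phi_{J_r}$ is a product of positive multiples of light marginals of $D$. Hence $\langle\Phi f_{J_r}\rangle=\langle\Phi_{J_r}f_{J_r}\rangle\ge0$ when $f\ge0$. It follows that the functional
$$\tilde\mu(f)=\langle\Phi f\rangle+4\theta\Big(\langle f\rangle+n^{-\kappa}\sum_{r,j}f(\xi_{rj})\Big)$$
is nonnegative on the nonnegative members of every $\mathcal F_r$. Its total weight lies between 1 and $1+5\theta$, and its normalization $\mu$ belongs to $\mathcal K$.

For $i\in I$ we have
$$\tilde\mu(F_{\gamma_i})\le-2+5\theta F_{\max}=-(1+5\theta),$$
so that $\mu(F_{\gamma_i})\le-1$. Thus $v\le-|I|+B'(t-|I|)$ with probability $1-o(1)$, while $v\le B't$ always. The mean of $v$ is therefore at most $-(1-o(1))t$. By (T2), there is a constant $c_2>0$ such that, for every regular $Z$,

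$$
\Pr[\,v\ge-t/2\mid\text{all images lie in }Z\,]\le e^{-c_2t}. \tag{13}
$$

*Step 3: removing the conditioning.* Let $\beta$ be the probability that $t$ independent uniform placements form a packing with $v\ge-t/2$. Draw a uniform $Z\subseteq V$ independently of them. Consider the event that the placements form such a packing, that all images lie in $Z$, and that $Z$ is regular. By (12), its probability is at least $\beta2^{-gt-1}$. By (13), it is at most $(2^{-g}+n^{-\varepsilon/5})^te^{-c_2t}$. Hence $\beta\le e^{-c_2t+o(t)}$.

The placements form a packing with probability at least $(1-gt/N)^t=e^{-o(t)}$, so we may take $c_1=c_2/2$. □

The main result of this subsection now follows. The descent into smaller subtrees is related to an argument of Impagliazzo and Williams [16] in communication complexity.

**Theorem 3.** *Let $q$ be large, and fix any reformulation of the data* (4) *of size at most $Rn^{d-\varepsilon}$, possibly with auxiliary binary variables. For all but a fraction $e^{-c_1t/2}$ of the packings $\Gamma$ with $t=\lfloor n^{1-\varepsilon/2}\rfloor$ placements, every enumeration tree certifying $-t/2$ for* QP($\Gamma$) *has more than $2^{n^{1-\varepsilon}}$ leaves.*

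**Proof.** Let $s$ be the size. Let $\mathcal C$ be the family of subsets of $\{0,1\}^V$ obtained by prescribing at most $n^{1-\varepsilon}$ binary components of $w(\xi)$. Then
$$|\mathcal C|\le(2s+1)^{n^{1-\varepsilon}}=e^{o(t)}.$$

Start with $\Omega_0=\{0,1\}^V$. As long as some member of $\mathcal C$ meets $\Omega_0$ in a nonempty set of fewer than $2^{|V|}/(2|\mathcal C|)$ points, delete these points from $\Omega_0$. Each member is used at most once, so the final set $\Omega_0$ is nonempty. Call its nonempty intersections with members of $\mathcal C$ *cells*. Every cell has at least $2^{|V|-t}$ points, and the cells do not depend on the packing.

We claim that every tree with at most $2^{n^{1-\varepsilon}}$ leaves has a leaf that is reached by all points of some cell. Begin at the root with the cell $\Omega_0$. If the branching variable is constant on the current cell, move to the corresponding child. Otherwise move to a child with at most half of the current leaves, and intersect the current cell with that fixing. The second case occurs at most $n^{1-\varepsilon}$ times and leaves a nonempty set. The current set is thus always a cell, which proves the claim.

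Apply Lemma 4 to every cell. Its conclusion holds for all cells at once, except for a fraction $|\mathcal C|e^{-c_1t}\le e^{-c_1t/2}$ of the packings. An affine combination of lifts that reach a leaf satisfies the fixings of that leaf. For each remaining packing, the leaf given by the claim therefore has a bound below $-t/2$. □

Three remarks are in order. First, the linear part of QP($\Gamma$) has only $O(t)$ nonzero coefficients, so its variable bounds and $Q\ge0$ already give the lower bound $-O(t)$. Theorem 3 thus leaves a constant fraction of this trivial gap open.

Second, the exceptional fraction in Theorem 3 is exponentially small. The lower bound therefore persists, for almost all packings, if the reformulation is selected after seeing $\Gamma$ from a prepared list of $e^{o(t)}$ candidates.

Third, the results extend to unconstrained programs at levels two and higher. Take $h=1$, and regard $\sum_{\gamma\in\Gamma}F_\gamma(\xi)$ as a quadratic objective in the $|V|$ binary variables $\xi$. Substituting (6) into the identity of Theorem 1 writes it as a nonnegative combination of products of at most $d+2$ factors $\xi_v$ or $1-\xi_v$. The level-$(d+1)$ RLT over the unit cube, of size $\Theta(|V|^{d+2})=\Theta(M)$, is therefore exact.

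The proofs above use only that each $\xi$ has a lift at which an affine objective takes the correct value and, in Theorem 2, that branching fixes coordinates of $\xi$. They therefore apply to formulations of the unconstrained problem whose constraints and lifts do not depend on the objective. For instance, for a suitable $c>0$, such a linearization with at most $c|V|^3$ inequalities needs $2^{c|V|}$ nodes on some objective that level two solves at the root.

## 5. Surrogates tailored to the instance

A *level-$d$ surrogate linearization* of an instance of QP is a linearization in which the slack of every inequality, as a function of the lifted point of $X$, is a nonnegative combination of level-$d$ products. It may depend on the whole instance, including $l$.

Problem G2($\alpha$) of [1], with its bounds computed over $S$, is a level-1 surrogate linearization for every $\alpha$. Indeed, the slack of each added inequality is $x_j$ or $1-x_j$ times an affine function that is nonnegative on the corresponding face of $S$. Farkas' lemma then applies as in Theorem 1.

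**Theorem 4.** *Fix $d\ge1$ and $0<\varepsilon<1$. There are arbitrarily large instances of* QP, *with $\bar n$ variables and inequalities in total and with optimal value 0, that have the following properties.*

(a) *The level-$d$ RLT, which has $O(\bar n^{d+1})$ inequalities, has an enumeration tree with $\bar n^{O(1)}$ leaves that certifies 0.*

(b) *For every level-$d$ surrogate linearization with at most $\bar n^{d+1-\varepsilon}$ inequalities, every enumeration tree certifying $-1$ has more than $2^{\bar n^{1-\varepsilon}}$ leaves.*

**Proof.** Choose $h\ge2$ with $(h+1)\varepsilon>d+1$, and put $K=(2d+3)h+1$. Let $q$ be a power of 2, let $\Sigma=\mathbb F_q$, and identify $\Sigma^h$ with $\mathbb F_{q^h}$. For an embedding $\phi$ and $\mathbf p\in\Sigma^h$, the *translate* $\phi+\mathbf p$ adds $p_i$ to the symbol of each block of color $i$. The images of the $N$ translates partition $V$.

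*The instance.* A *seed* consists of an embedding $\phi$ and a polynomial $\psi$ of degree less than $K$ over $\mathbb F_{q^h}$. It is encoded by $O(\log q)$ bits. The seed *selects* the translate $\phi+\mathbf p$ if the first coordinate of $\psi(\mathbf p)$ is 0. The selected translates, with $\omega=0$, form a packing. For a uniformly random seed, each translate is selected with probability $1/q$, and these events are $K$-wise independent and independent of $\phi$.

Consider the coefficient of a variable $x_a$ or $y_{ab}$ in the linear part of this packing. Up to a sign that does not depend on the seed, it is a single bit. Given $\phi$, only one translate can involve the variable, and it is found by a subtraction. The bit is therefore computed from the seed by a circuit of $(\log q)^{O(1)}$ NAND gates.

Add to (4) a binary variable, with its bounds, for each seed bit and each gate. For a gate $u$ with inputs $u'$ and $u''$, impose
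$$u\ge1-u',\qquad u\ge1-u'',\qquad u\le2-u'-u''.$$
The objective is $Q$ plus the signed sum of the variables $x_a$ and $y_{ab}$, each multiplied by its output gate. This is an instance of QP with $\bar n=q^{h+1+o(1)}$. Fixing the seed reduces it to some QP($\Gamma$), so its optimal value is 0.

*Proof of* (a). Branch on all seed bits, which gives $q^{O(1)}$ leaves. At a leaf, the gate inequalities force all gates to their binary values. The level-1 products with the variable bounds then force the linearized product of a gate and a variable to its correct value. Theorem 1 gives the bound 0.

*Proof of* (b). By the choice of $h$, the number $s$ of inequalities is at most $q^{(d+1)h}=M/q$ for large $q$, and $\bar n^{1-\varepsilon}=o(q^{h-1})$. It suffices to show that the tree has $2^{\Omega(q^{h-1})}$ leaves.

A seed and a vector $\xi$ define a feasible point through (6). At such points, a level-$d$ product involving a seed or gate variable is, for a fixed seed, a nonnegative function of at most $d+1$ coordinates of $\xi$. Every other product is a nonnegative function of at most $k=d+2$ coordinates and does not depend on the seed. The slack of inequality $r$ therefore has the form

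$$
\sum_\tau\lambda_{r\tau}\,\tau(\xi)\ +\ \text{a sum of nonnegative functions of at most }d+1\text{ coordinates}. \tag{14}
$$

Each *term* $\tau$ is the indicator of a pattern on exactly $k$ coordinates. The terms and their weights $\lambda_{r\tau}>0$ do not depend on the seed. We regard a term as a set of $k$ coordinate–value pairs.

Let $m=\lceil(\ln q)^2\rceil$. Call a term of inequality $r$ *covered* if it forms a sunflower with $m$ other terms of that inequality whose weights are at least its own. A member of least weight in any sunflower of $m+1$ terms is covered. By (T4), each inequality has at most $k!\,m^k$ uncovered terms.

For each covered term, fix such a sunflower. A coordinate occurs in at most two of its petals. Among the $m$ petals of the other terms, we can thus *retain* at least $m/(k+1)$ whose coordinate sets are pairwise disjoint.

Call a translate *clean* if it maps no heavy set onto the coordinate set of an uncovered term. We claim that some seed has the following two properties:

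1. At least $q^{h-1}/3$ selected translates are clean.
2. For every covered term, fewer than $K$ selected translates meet its retained petals.

Take a uniformly random seed. By Chebyshev's inequality, at least $q^{h-1}/2$ translates are selected with probability $1-o(1)$. Each translate is a uniformly random embedding, so it is unclean with probability at most $s\,k!\,m^k/M=o(1)$, independently of being selected. Markov's inequality gives property 1 with probability $1-o(1)$.

At most $km$ translates meet the retained petals of a given covered term. Property 2 thus fails for that term with probability at most $(km/q)^K$. The inequalities have at most $s(2|V|)^k=O(q^{K-1})$ terms in total, so property 2 also holds with probability $1-o(1)$. This proves the claim.

Fix such a seed. On each selected translate, let $\xi$ equal an independent uniform choice among the vectors $\zeta^i$, and let $\xi$ be uniform elsewhere. For each covered term, at least $m/(k+1)-Kg$ retained petals avoid all selected translates. These petals are satisfied independently, each with probability at least $2^{-k}$. By (T2) and a union bound, there is a constant $c_3>0$ such that, with probability at least $1/2$, every covered term has at least $c_3m$ satisfied petals that avoid all selected translates. Call $\xi$ *good* in that case.

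We show that the leaf reached by a good $\xi$ fixes a coordinate in every clean selected translate. Suppose that it fixes none in such a translate $\gamma$. Let $\mu$ give weight $D(\zeta)$ to the vector obtained from $\xi$ by resetting $\xi^\gamma$ to $\zeta$. All these vectors reach the same leaf. The corresponding affine combination of lifts has objective value $D(F)\le-2$. It remains to check that $\mu$ gives each slack (14) a nonnegative value.

By Lemma 1, $\mu$ is nonnegative on every nonnegative function whose coordinates in the image of $\gamma$ correspond to a light set. A negative contribution to (14) can therefore come only from a term whose coordinate set is the image of a heavy set. There are at most $3^g$ such terms. Each has $\mu(\tau)\ge-B$, and each is covered because $\gamma$ is clean.

If there are any, let $\tau$ be one of largest weight. The kernel of its sunflower is a proper subset of $\tau$, so it has at most $d+1$ coordinates, all in the image of $\gamma$. By Lemma 1, its indicator has $\mu$-value at least a constant $c_4>0$. Each of the at least $c_3m$ sunflower terms with a satisfied petal outside the selected translates has this same value. The slack (14) thus has $\mu$-value at least
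$$\lambda_{r\tau}\,(c_3c_4m-3^gB)\ge0$$
for large $q$. The leaf then has a bound of at most $-2$, which is impossible in a tree certifying $-1$.

By (2) and property 1, a leaf that fixes a coordinate in every clean selected translate is reached with probability at most $(1-1/k)^{q^{h-1}/3}$. Such leaves have total probability at least $1/2$. The tree therefore has $2^{\Omega(q^{h-1})}$ leaves. □

For $d=1$, Theorem 4 applies to G2($\alpha$) for every $\alpha$, including the dual-optimal choice of [1]. It continues to apply if the model is enlarged to $\bar n^{2-\varepsilon}$ surrogates, chosen by any method before branching starts.

## 6. Conclusions

The root bound of the RLT can be stored in a concise model, but in the worst case its effect on enumeration cannot. For the programs of Section 3, and linearizations that do not depend on the linear part of the objective, there is a threshold at order $Rn^d$ inequalities. The level-$d$ RLT has this size and needs one node, while every linearization that is smaller by a suitable constant factor needs $2^{\Omega(n)}$ nodes on some program. When the saving is a factor $n^\varepsilon$, auxiliary binary variables and second-order cones do not prevent nearly exponential growth. On the instances of Section 5, neither does an instance-specific choice of surrogate multipliers.

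These are worst-case statements with large constants, and they are consistent with the favorable experience reported in [1,12]. They do not cover level one for programs whose only constraints are variable bounds. They also concern a model that stays fixed during the search. For QP($\Gamma$), the $O(|\Gamma|)$ inequalities $G\ge0$ from the proof of Theorem 1, together with nonnegativity of the products in $Q$, close the gap once those products are linearized. Strength and small size therefore remain compatible on these programs when inequalities are generated for the objective, or the node, at hand.

## References

[1] W. Adams, R. Forrester, F. Glover, Comparisons and enhancement strategies for linearizing mixed 0-1 quadratic programs, Discrete Optim. 1 (2004) 99–120.

[2] W. Adams, H. Sherali, A tight linearization and an algorithm for zero-one quadratic programming problems, Management Sci. 32 (1986) 1274–1290.

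[3] A. Atserias, M. Lauria, J. Nordström, Narrow proofs may be maximally long, arXiv:1409.2731, 2014.

[4] A. Billionnet, S. Elloumi, M.-C. Plateau, Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: the QCR method, Discrete Appl. Math. 157 (2009) 1185–1197.

[5] A. Cevallos, S. Weltge, R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, arXiv:1712.02176, 2017.

[6] S. Chan, J. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016); arXiv:1309.0563.

[7] M. Conforti, M. Di Summa, Y. Faenza, Balas formulation for the union of polytopes is optimal, arXiv:1711.00891, 2017.

[8] G. Cornuéjols, Y. Dubey, Branch-and-bound versus lift-and-project relaxations in combinatorial optimization, arXiv:2311.00185, 2023.

[9] D. Dadush, S. Tiwari, On the complexity of branching proofs, arXiv:2006.04124, 2020.

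[10] S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, arXiv:2103.09807, 2021.

[11] P. Erdős, R. Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35 (1960) 85–90.

[12] R. Forrester, W. Adams, P. Hadavas, Concise RLT forms of binary programs: a computational study of the quadratic knapsack problem, Naval Res. Logist. 57 (2010) 1–12.

[13] F. Glover, Improved linear integer programming formulations of nonlinear integer problems, Management Sci. 22 (1975) 455–460.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016) 1835–1869.

[15] R. Hildebrand, R. Weismantel, R. Zenklusen, Extension complexity lower bounds for mixed-integer extended formulations, arXiv:1611.00707, 2016.

[16] R. Impagliazzo, R. Williams, Communication complexity with synchronized clocks, Proc. 25th IEEE Conference on Computational Complexity, 2010.

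[17] R. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, Math. Programming 6 (1974) 105–109.

[18] P. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[19] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[20] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[21] M. Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, Math. Programming 45 (1989) 139–172.

[22] A. Pajor, Sous-espaces $\ell_1^n$ des espaces de Banach, Hermann, Paris, 1985.

[23] N. Pelleriti, S. Pokutta, A near-cubic lower bound on the extension complexity of the spanning tree polytope, arXiv:2612.14834, 2026.

[24] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

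[25] H. Sherali, W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[26] H. Sherali, W. Adams, A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems, Discrete Appl. Math. 52 (1994) 83–106.
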